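# A Sharp Smoothing Threshold for Gap-Constraint Relaxations of Optimal Control Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Ohtsuka relax the variational inequality in an optimal control problem with equilibrium constraints (OCPEC) by bounding a gap function by a parameter $s$. One purpose is to smooth the dynamics, so that fine time grids give correct sensitivities. We determine when this happens. For Euclidean regularization with weight $c$ and a closed convex set of diameter $D$, the relaxed solution map is Lipschitz if and only if $s>cD^2/2$. We compute its exact Lipschitz constant and obtain the analogous result for the D-gap function. For a polytope with longest edge $\rho$, we then let $s\to0$ with $s/c$ fixed and time step $o(s)$, for trajectories that meet one switching surface at a time. If $s/c>\rho^2/2$, limits of KKT points are extremals with the correct adjoint jumps, sliding modes included. Otherwise, a continuum of non-extremal trajectories can arise as limits of local minimizers, however fine the grid. With $c$ fixed, this failure occurs for every choice of regularizing kernel.

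## I. Introduction

### A. Background, motivation and related works

Differential variational inequalities (DVIs) [2] model friction, relays and other systems with discontinuous right-hand sides. When such a system is discretized on a fixed grid, the derivatives of the discrete trajectory can have errors that do not shrink with the time step $h$. An optimizer may then stop far from any solution of the continuous problem.

Stewart and Anitescu [3] identified this effect. They showed that gradients converge if the right-hand side is replaced by a smooth single-valued function and $h$ is small relative to the smoothing parameter; see also [4]. For relaxed complementarity constraints with parameter $s$, the corresponding rule $h=o(s)$ is examined in [5] and tested numerically in [6]. Another remedy is to locate the switching times [7], [8].

Lin and Ohtsuka [1] replace the variational inequality (VI) by an inequality $\varphi\le s$, where $\varphi$ is a regularized gap function [9], [10] or a D-gap function [11]. This gives a small, multiplier-free constraint system. They regard it as a smoothing of the DVI, and drive $s$ toward zero with the parameters of $\varphi$ fixed. The convergence results for gap reformulations in [12], [13] concern a fixed finite-dimensional problem, so they do not address grid refinement.

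An inequality relaxation is set-valued. The optimizer chooses the algebraic variable, and the set it chooses from need not vary continuously with the state. Two questions follow:

- For which parameters does a relaxed gap constraint remove the discontinuity of the DVI?
- For which parameters do the KKT points of the discretized problem approach extremals of the OCPEC?

### B. Contribution and outline

Both answers are thresholds on the ratio of $s$ to the regularization weight.

- For every closed convex set and both Euclidean gap functions, we find exactly when the relaxed solution map is Lipschitz, together with the best constant (Theorem 1).
- For polytopes, above a threshold, limits of KKT points satisfy a minimum principle with the correct adjoint jumps (Theorem 2). Sliding, grazing and infinitely many switches are allowed. To our knowledge, this is the first justification of $h=o(s)$ for arbitrary KKT points of a set-valued relaxation of such systems.
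- This threshold is sharp for every polytope. At or below it, spurious minima survive any grid refinement, and with fixed parameters no choice of kernel removes them (Theorem 3).

Section II fixes the setting. Section III treats the relaxed solution map, Section IV the convergence of KKT points, and Section V the spurious minima. Section VI concludes, and the Appendix contains the proofs.

## II. Preliminaries and problem formulation

### A. Notation, variational inequalities and gap functions

Norms are Euclidean, gradients are columns, and $F'$ is the Jacobian of $F$. Let $K\subseteq\mathbb R^{n_\lambda}$ be closed and convex, with diameter $D\in(0,\infty]$. Write $\mathrm{SOL}(K,\eta)=\arg\min_{\lambda\in K}\eta^\top\lambda$.

A *kernel* is a strongly convex $C^2$ function $d$ on $\mathbb R^{n_\lambda}$. For $c>0$ and $b>a>0$, the primal gap and D-gap functions are

$$
\varphi^c(\lambda,\eta)=\max_{\omega\in K}\Big\{\eta^\top(\lambda-\omega)-c\big[d(\omega)-d(\lambda)-\nabla d(\lambda)^\top(\omega-\lambda)\big]\Big\},\qquad \varphi^{ab}=\varphi^a-\varphi^b. \tag{1}
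$$

Let $\omega^c$ be the maximizer. Its optimality condition and Danskin's theorem give

$$
\begin{gathered}
\omega^c\in\mathrm{SOL}(K,\xi^c),\qquad \xi^c:=\eta-c(\nabla d(\lambda)-\nabla d(\omega^c)),\\
\nabla_\lambda\varphi^c=\eta-c\nabla^2d(\lambda)(\lambda-\omega^c),\qquad \nabla_\eta\varphi^c=\lambda-\omega^c.
\end{gathered}\tag{2}
$$

For the *Euclidean kernel* $d=\frac12\|\cdot\|^2$, we have $\nabla_\lambda\varphi^c=\xi^c$, the point $\omega^c$ is the projection of $\lambda-\eta/c$ onto $K$, and

$$
\varphi^c(\lambda,\eta)=\frac{\|\eta\|^2}{2c}-\frac c2\,\mathrm{dist}^2(\lambda-\eta/c,K). \tag{3}
$$

The *relaxed solution map* is

$$
\Lambda_s(\eta)=\{\lambda\in K:\varphi^c(\lambda,\eta)\le s\}\quad\text{or}\quad\Lambda_s(\eta)=\{\lambda\in\mathbb R^{n_\lambda}:\varphi^{ab}(\lambda,\eta)\le s\}.
$$

We use two facts from [1]. In both cases $\Lambda_0(\eta)=\mathrm{SOL}(K,\eta)$. Moreover, $\varphi^{ab}\ge\frac{m(b-a)}2\|\lambda-\omega^b\|^2$, where $m$ is the convexity modulus of $d$.

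For a face $E$ of a polytope $K$, define the open cone

$$
\mathcal C_E=\{\eta:\ \eta^\top(z-\omega)>0\text{ for all }\omega\in E\text{ and all vertices }z\notin E\}.
$$

It contains every $\eta$ with $\mathrm{SOL}(K,\eta)=E$, and $\mathrm{SOL}(K,\eta)\subseteq E$ for every $\eta\in\mathcal C_E$.

### B. The optimal control problem and its relaxation

We take a VI function that depends only on the state, which produces discontinuous dynamics:

$$
\min\int_0^TL(x,u,\lambda)\,dt\quad\text{s.t.}\quad\dot x=f(x,u,\lambda),\ \ x(0)=x_0,\ \ u\in U,\ \ \lambda\in\mathrm{SOL}(K,F(x)). \tag{4}
$$

With $h=T/N$ and $t_n=nh$, the implicit Euler method and the gap relaxation give

$$
\min\sum_{n=1}^NhL(x_n,u_n,\lambda_n)\quad\text{s.t.}\quad x_n=x_{n-1}+hf(x_n,u_n,\lambda_n),\ \ u_n\in U,\ \ \lambda_n\in\Lambda_s(F(x_n)). \tag{5}
$$

## III. Threshold for smoothing the DVI

### A. Lipschitz continuity of the relaxed solution map

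We call $\Lambda_s$ *Lipschitz with constant $\kappa$* if $\mathrm{dist}(\lambda,\Lambda_s(\eta'))\le\kappa\|\eta-\eta'\|$ whenever $\lambda\in\Lambda_s(\eta)$. Put $\bar c=c$ for the primal gap and $\bar c=ab/(b-a)$ for the D-gap, and let

$$
s_*=\tfrac12\bar cD^2 .
$$

**Theorem 1.** *Let the kernel be Euclidean and let $s>0$.*

1. *If $s<s_*$, then $\Lambda_s$ is discontinuous. There are $\eta$ and $\lambda\in\Lambda_s(\eta)$ such that a fixed neighborhood of $\lambda$ misses $\Lambda_s(t\eta)$ for all $t>1$ close to $1$.*
2. *If $s=s_*$, then $\Lambda_s$ is not Lipschitz.*
3. *If $s>s_*$, then $\Lambda_s$ is Lipschitz. Its smallest constant is $D/\zeta_0$, where*

$$
\zeta_0=\frac{s-s_*}{D}\ \ \text{(primal gap)},\qquad\zeta_0=\sqrt{b^2D^2+2(b-a)(s-s_*)}-bD\ \ \text{(D-gap)}.
$$

*Proof.* This is shown in Appendix A. ∎

As $c\to0$, the constant becomes $D^2/s$. This limiting case reflects the classical Lipschitz continuity of the approximate subdifferential [14], which has no threshold. The threshold is created by the regularization that makes the gap function differentiable.

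### B. Geometric interpretation and choice of parameters

**Example 1.** Take $K=[0,1]$, the Euclidean primal gap and $s<s_*=c/2$. For $\eta\ge0$, (3) gives

$$
\Lambda_s(\eta)=\begin{cases}[0,1],&\eta\le\sqrt{2cs},\\[2pt] \big[0,\ (\eta-\sqrt{\eta^2-2cs})/c\big],&\eta>\sqrt{2cs}.\end{cases}
$$

At $\eta=\sqrt{2cs}$, the upper endpoint drops from $1$ to $\sqrt{s/s_*}$. The relaxation has mostly moved the jump. For $c=1$ and $s=10^{-3}$, more than 95% of it remains.

**Remark 1.** The values recommended in [1] are $c=1$, $a=0.5$ and $b=2$. For $K=[-1,1]$ they give $s_*=2$ and $s_*=4/3$, both above the range $10^{-3}\le s\le1$ used there. This does not conflict with the experiment in [1]. Its VI function is strongly monotone in $\lambda$, so its unrelaxed dynamics are already Lipschitz.

For bounded $K$, choosing $c=s_e/D^2$, where $s_e$ is the final value of $s$, keeps the whole continuation above the threshold. The size and differentiability class of the constraints are unchanged.

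## IV. Convergence above the threshold

### A. Problem setting and assumptions

This section uses the primal gap with the Euclidean kernel.

**Assumption 1.** The set $K$ is a polytope whose longest edge has length $\rho$, and $U$ is nonempty, compact and convex. The data have the form
$$f=f_0(x)+G(x)u+B(x)\lambda,\qquad L=L_0(x,u)+q(x)^\top\lambda.$$
These functions and $F$ are $C^2$, and $\nabla_{uu}L_0\succ0$.

For a trajectory $x$, write $E(t)=\mathrm{SOL}(K,F(x(t)))$.

**Assumption 2.** For every $t\in[0,T]$, the face $E(t)$ is a vertex or an edge $[v,v+e]$. In the second case, at least one of the following holds at $x=x(t)$:

- (i) $e^\top F'(x)B(x)e>0$;
- (ii) $e^\top F'(x)f(x,u,\lambda)\ne0$ for all $u\in U$ and $\lambda\in E(t)$.

Thus the trajectory meets one switching surface at a time. Condition (i) says that the switch is dissipative, as in dry friction, and it permits sliding and grazing. Condition (ii) describes a transversal crossing.

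### B. KKT points and extremals

Let $H=L+p^\top f$ and $S(x,p)=\nabla_\lambda H=q(x)+B(x)^\top p$. The minimizer $\hat u(x,p)$ of $H$ over $U$ is unique, independent of $\lambda$ and locally Lipschitz. Hence $\mathcal H(x,\lambda,p)=\min_{u\in U}H$ is $C^1$, with gradient $(\nabla_xH,S,f)$ evaluated at $\hat u$.

A subscript $n$ denotes evaluation at stage $n$. In particular, $\omega_n$ and $\xi_n$ are the quantities in (2) at $(\lambda_n,F(x_n))$. A feasible point of (5) is a *KKT point* if there are $p_n,\mu_n$ with $p_{N+1}=0$ and

$$
p_n=p_{n+1}+h\nabla_xH_n+h\mu_nF'(x_n)^\top(\lambda_n-\omega_n), \tag{6a}
$$
$$
\lambda_n\in\mathrm{SOL}(K,S_n+\mu_n\xi_n), \tag{6b}
$$
$$
u_n=\hat u(x_n,p_n),\qquad0\le\mu_n\perp s-\varphi^c(\lambda_n,F(x_n))\ge0. \tag{6c}
$$

**Definition 1.** A feasible triple $(x,u,\lambda)$ of (4) is an *extremal* if there are a function $p$ of bounded variation and a finite $\mathbb R^{n_\lambda}$-valued measure $\nu$ with the following properties.

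- (E1) $p(t)=\int_t^T\nabla_xH\,dt'+\int_{(t,T]}F'(x)^\top d\nu$. The direction of $\nu$ is parallel to $E(t)$ for $|\nu|$-almost every $t$. In particular, $\nu$ has no mass where $E(t)$ is a vertex.
- (E2) $u=\hat u(x,p)$ almost everywhere.
- (E3) For almost every $t$, $S(x,p)$ is orthogonal to the smallest face of $K$ containing $\lambda(t)$.
- (E4) $H(x,u,\lambda,p)$ equals a constant almost everywhere.

At a transversal crossing with normal $g=F'(x)^\top e$ and continuous control, (E1) and (E4) give the usual jump formula

$$
p^-=p^++\frac{L^+-L^-+(p^+)^\top(f^+-f^-)}{g^\top f^-}\,g .
$$

On a sliding arc, (E3) is the adjoint constraint $e^\top S=0$. Condition (E4) is the one that the spurious minima of Section V violate.

### C. Convergence analysis

**Theorem 2.** *Let Assumption 1 hold and fix $\theta\in(0,1)$. Consider a sequence of parameters with*

$$
s\to0,\qquad h/s\to0,\qquad\tfrac12c\rho^2\le(1-\theta)s, \tag{7}
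$$

*and corresponding KKT points of (5). Suppose that their states converge uniformly to a trajectory $x$ satisfying Assumption 2.*

*Then the discrete adjoints are uniformly bounded and have uniformly bounded variation. Along a subsequence, the piecewise constant interpolants of $u_n$ and $p_n$ converge in $L^1$, and those of $\lambda_n$ converge weakly. The limit $(x,u,\lambda)$ is an extremal of (4) with adjoint $p$.*

*Proof.* This is shown in Appendix B. ∎

**Remark 2.** No bound on the multipliers, strict complementarity or second-order condition is assumed. The main difficulty is that $\lambda_n$ is not a function of $x_n$. It can move between opposite sides of $\Lambda_s(F(x_n))$ in one step. The proof shows that such moves occur only where $e^\top S_n$ is small, and that they do not change the Hamiltonian in the limit.

## V. Spurious minima at and below the threshold

Let $E=[v,v+e]$ be any edge of a polytope $K$, and choose $\bar\eta$ with $\mathrm{SOL}(K,\bar\eta)=E$. For scalar $x$, put

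$$
F(x)=M\bar\eta+\frac{x\,e}{\|e\|^2},\qquad\ell(\lambda)=\Big(\frac e{\|e\|^2}-M\bar\eta\Big)^{\!\top}(\lambda-v).
$$

Here $M$ is a sufficiently large constant, depending only on $K$, $\bar\eta$, the kernel and an upper bound for $c$. For $K=[0,1]$ and $(v,e)=(0,1)$, these are simply $F(x)=x$ and $\ell(\lambda)=\lambda$. Consider

$$
\min\int_0^4\Big(\tfrac12(u-1)^2-\tfrac38\ell(\lambda)\Big)dt\quad\text{s.t.}\quad\dot x=u\in[\tfrac13,2],\ \ x(0)=-1,\ \ \lambda\in\mathrm{SOL}(K,F(x)). \tag{8}
$$

All states lie in $[-1,7]$, where $F(x)\in\mathcal C_E$. Hence $\ell(\lambda)=1$ for $x<0$ and $\ell(\lambda)=0$ for $x>0$. Assumptions 1 and 2(ii) hold, and each trajectory crosses zero once, at a time $\tau\in[\frac12,3]$.

Let $\bar x_\tau$ be the trajectory with $u=1/\tau$ before $\tau$ and $u=1$ afterwards. By Jensen's inequality, it is the unique cheapest trajectory that crosses at $\tau$. Its cost is $\Psi(\tau,1)$, where

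$$
\Psi(\tau,X)=\frac{(X-\tau)^2}{2\tau}-\frac{3\tau}8,\qquad\partial_\tau\Psi=\frac18-\frac{X^2}{2\tau^2}. \tag{9}
$$

Thus $\bar x_2$ is the unique minimizer. It is also the only extremal. Indeed, $p=0$ and $H=0$ after the crossing. Before it, (E4) reads $\min_u[\frac12(u-1)^2+pu]=\frac38$. The left side is strictly increasing in $p$, which forces $p=u=\frac12$.

**Theorem 3.** *Discretize (8) as in (5), in one of the following settings:*

- *(a) the Euclidean primal gap, with $c$ bounded and $0<s\le c\|e\|^2/2$;*
- *(b) the primal gap with any kernel and fixed $c$;*
- *(c) the D-gap with any kernel, fixed $a,b$, and $K=[0,1]$.*

*In (b) and (c), the orientation of $E$ is chosen according to the kernel. Let $s\to0$ and $h\to0$ at arbitrary relative rates. Then, for every $\tau\in[2,3)$, there are local minimizers of (5) whose states converge uniformly to $\bar x_\tau$.*

*In (a), these minimizers are eventually KKT points. Moreover, for each fixed $c,s,N$ in (a), problem (5) has at least $\frac N4\big(1-2\|e\|\sqrt{2cs}\big)-1$ local minimizers with distinct costs.*

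*Proof.* This is shown in Appendix C. ∎

Theorem 2 and Theorem 3(a), applied to a longest edge, give an exact criterion.

**Corollary 1.** *Fix a polytope $K$ and the ratio $s/c$, and use the Euclidean primal gap with $s\to0$ and $h/s\to0$. The conclusion of Theorem 2 holds for all problems and limit trajectories satisfying Assumptions 1 and 2 if and only if $s/c>\rho^2/2$.*

## VI. Conclusion

A relaxed gap constraint smooths a DVI only when its regularization weight is small relative to the relaxation parameter. Under that scaling, the rule $h=o(s)$ recovers the extremals of the continuous problem. With fixed weights, the discontinuity persists and can produce spurious minima on arbitrarily fine grids. Our convergence theorem does not cover simultaneous contact with several switching surfaces, or the D-gap relaxation above its threshold.

## Appendix

### A. Proof of Theorem 1

Write $\varphi$ for either gap function.

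*The case $s<s_*$.* Choose $\omega',\omega''$ in the relative interior of $K$ at distance $\sqrt{2s/\bar c}<D$, and put $\eta=\bar c(\omega''-\omega')$. Then $\|\eta\|^2/(2\bar c)=s$.

For the primal gap, take $\lambda=\omega''$. If $\lambda'\in K$ is near $\lambda$ and $t$ is near $1$, then $\lambda'-t\eta/c$ lies in $\operatorname{aff}K$ near $\omega'$, and hence in $K$. By (3), $\varphi(\lambda',t\eta)=t^2s$.

For the D-gap, take $\lambda=\omega''+\eta/b$, so that $\lambda-\eta/a=\omega'$. Near $\omega'$ and $\omega''$, the distances to $K$ and to $\operatorname{aff}K$ agree. Since $\eta$ is parallel to $\operatorname{aff}K$, (3) gives

$$
\varphi(\lambda',t\eta)=t^2s+\tfrac{b-a}2\,\mathrm{dist}^2(\lambda',\operatorname{aff}K)
$$

for $(\lambda',t)$ near $(\lambda,1)$. Statement 1 follows in both cases.

*Upper bound for $s>s_*$.* Put $\zeta=\nabla_\lambda\varphi$ and $\delta=\nabla_\eta\varphi$. On the domain of $\lambda$, which is $K$ or $\mathbb R^{n_\lambda}$, we have $\|\delta\|\le D$. We claim that wherever $\varphi>s$, some feasible unit direction in $\lambda$ decreases $\varphi$ at rate at least $\zeta_0$.

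For the primal gap,

$$
\varphi=\zeta^\top\delta+\tfrac c2\|\delta\|^2. \tag{10}
$$

Thus $\zeta^\top\delta>s-s_*$, and the direction from $\lambda$ to $\omega^c$ has the required rate.

For the D-gap, $\delta=\omega^b-\omega^a$ and $\zeta=b(\lambda-\omega^b)-a(\lambda-\omega^a)$. Therefore
$$\lambda-\omega^b=\frac{\zeta+a\delta}{b-a},\qquad\lambda-\omega^a=\frac{\zeta+b\delta}{b-a}.$$
Substituting these and $\eta=\xi^b+b(\lambda-\omega^b)$ into (1) gives

$$
\varphi=\frac{\|\zeta\|^2+2b\,\zeta^\top\delta+ab\|\delta\|^2}{2(b-a)}+(\xi^b)^\top\delta. \tag{11}
$$

The last term is nonpositive by (2). Since $\zeta_0^2+2bD\zeta_0+abD^2=2(b-a)s$, the inequality $\varphi>s$ forces $\|\zeta\|>\zeta_0$. This proves the claim.

We now use the standard descent argument for error bounds [15]. Let $\lambda\in\Lambda_s(\eta)$ and $0<\zeta_1<\zeta_0$. Let $\lambda'$ minimize the coercive function
$$\max\{\varphi(\cdot,\eta'),s\}+\zeta_1\|\cdot-\lambda\|$$
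over the domain. The claim rules out $\varphi(\lambda',\eta')>s$, so $\lambda'\in\Lambda_s(\eta')$. Since $\varphi(\lambda,\eta')\le s+D\|\eta'-\eta\|$, comparison with $\lambda$ gives $\zeta_1\|\lambda'-\lambda\|\le D\|\eta'-\eta\|$. Let $\zeta_1\uparrow\zeta_0$.

*Lower bound for $s\ge s_*$.* Choose $\omega',\omega''\in K$ with $\omega''-\omega'=D\mathbf n$ and $\|\mathbf n\|=1$. Then $\omega'\in\mathrm{SOL}(K,\mathbf n)$. Take

- $\lambda=\omega''$ and $\eta=(cD+\zeta_0)\mathbf n$ for the primal gap;
- $\lambda=\omega''+r\mathbf n$ and $\eta=br\mathbf n$, with $r=(\zeta_0+aD)/(b-a)$, for the D-gap.

In the first case $\omega^c=\omega'$. In the second, $\omega^a=\omega'$, $\omega^b=\omega''$ and $\xi^b=0$. In both, $\zeta=\zeta_0\mathbf n$ and $\delta=D\mathbf n$, so $\varphi=s$ by (10) or (11).

If $\kappa$ is a Lipschitz constant, then $\Lambda_s(\eta+\epsilon\mathbf n)$ contains a point within $\kappa\epsilon$ of $\lambda$. A first-order expansion gives $s\ge s+D\epsilon-\zeta_0\kappa\epsilon+o(\epsilon)$, so $\kappa\zeta_0\ge D$. This proves optimality in statement 3. It also proves statement 2, where $\zeta_0=0$. ∎

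### B. Proof of Theorem 2

All statements hold sufficiently far along the sequence. The constants $C,\gamma>0$ and the terms $O(\cdot)$, $o(1)$ are uniform in $n$. We have $c=O(s)$ and $x_{n+1}-x_n=O(h)$. Set $x_{N+1}=x_N$.

**Local setting.** Fix $\bar t\in[0,T]$ and put $E=E(\bar t)$. Choose a closed ball in $\mathcal C_E$ centered at $F(x(\bar t))$. There are a relatively open interval $I\ni\bar t$ and a constant $R>0$ such that, for $t_n\in I$, this ball contains $F(x_n)$ and $\xi_n$, and also contains $\xi_n+S_n/\mu_n$ whenever

$$
\mu_n>R(1+\|p_n\|).
$$

Call such a step *stiff*. By (2), $\omega_n\in E$ at every step in $I$. By (6b) and (6c), a stiff step has $\lambda_n\in E$ and $\varphi^c=s$. In particular, there are no stiff steps if $E$ is a vertex.

Write $\lambda_n=(1-\pi_n)\lambda_n'+\pi_nz_n$, where $\lambda_n'\in E$ and $z_n$ is a convex combination of the vertices outside $E$. (Take $\pi_n=0$ if $E=K$.) Testing (1) with $\omega=\lambda'_n$ gives $s\ge\gamma\pi_n-cD^2/2$. Hence

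$$
\pi_n=O(s). \tag{12}
$$

If $E=[v,v+e]$, put $\hat c=c\|e\|^2$ and

$$
y_n=e^\top F(x_n),\quad g_n=F'(x_n)^\top e,\quad\sigma_n=e^\top S_n,\quad\beta_n=g_n^\top B(x_n)e,\quad w_n=\frac{y_{n+1}-y_n}h .
$$

Thus $w_n=g_n^\top f_{n+1}+O(h)$ for $n<N$. After shrinking $I$, Assumption 2 and (12) give one of two cases:

- (i) $\beta_n\ge\gamma$ throughout $I$;
- (ii) $w_n$ has constant sign and $|w_n|\ge\gamma$ whenever $t_n,t_{n+1}\in I$.

Reversing the edge changes the signs of $y_n$, $g_n$ and $\sigma_n$.

Let $Y=s+\hat c/2$. Define $\psi(y)=1$ for $y\le Y$. For $y\ge Y$, let $\psi(y)$ be the unique solution in $(0,1]$ of $y=s/\psi+\hat c\psi/2$. Let $\chi=-\psi'$, taking the right derivative at $Y$. Then $\chi=0$ on $(-\infty,Y)$ and $\int\chi=1$. On $[Y,\infty)$, $\chi$ is decreasing, and (7) gives

$$
\frac{\psi^2}s\le\chi=\frac{\psi^2}{s-\hat c\psi^2/2}\le\frac{\psi^2}{\theta s}. \tag{13}
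$$

**Lemma 1.** *At a stiff step, $\sigma_n\neq0$ and $\mu_n(\lambda_n-\omega_n)=-k_n\sigma_ne$ for some $k_n>0$. If $\sigma_n<0$, then*
$$y_n\ge Y,\qquad\lambda_n=v+\psi(y_n)e,\qquad k_n\le\chi(y_n),$$
*with $k_n=\chi(y_n)$ when $y_n>Y$. If $\sigma_n>0$, the same holds for the reversed edge.*

*Proof.* Write $\lambda_n=v+\ell e$ and $\omega_n=v+re$. By (10),
$$s=(e^\top\xi_n)(\ell-r)+\tfrac{\hat c}2(\ell-r)^2.$$
Since $\hat c/2<s$, the first term is positive. Reverse the edge if necessary so that $e^\top\xi_n>0$. Then $r=0$ by (2), and $\ell>0$.

As $e^\top\xi_n=y_n-\hat c\ell$, we obtain $y_n=s/\ell+\hat c\ell/2\ge Y$. Thus $\ell=\psi(y_n)$ and $e^\top\xi_n=\ell/\chi(y_n)$. Now (6b) gives $\sigma_n+\mu_n\ell/\chi(y_n)\le0$, with equality if $\ell<1$. So $\sigma_n<0$, and $k_n=\mu_n\ell/|\sigma_n|$ has the stated properties. ∎

Set $k_n=0$ at the other steps. Then $hk_n\le h/(\theta s)\to0$, and (6a) yields

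$$
p_{n+1}-p_n=hk_n\sigma_ng_n+O\big(h(1+\|p_n\|)\big), \tag{14}
$$
$$
\sigma_{n+1}=(1+hk_n\beta_n)\sigma_n+O\big(h(1+\|p_n\|+\|p_{n+1}\|)\big). \tag{15}
$$

If $E$ is a vertex, (14) holds without its first term.

The next bound is a discrete form of the $L^1$ adjoint estimate used in the control of regularized VIs [16].

**Lemma 2.** *We have $\max_n\|p_n\|+\sum_n\|p_{n+1}-p_n\|\le C$, and $\sum_{t_n\in I}hk_n|\sigma_n|\le C$. In case (ii), also $\sum_{t_n\in I}hk_n\le C$.*

*Proof.* In case (i), let $V_n=1+\|p_n\|+C_1|\sigma_n|$, where $C_1\gamma\ge1+\max\|g_n\|$. By (14) and (15),
$$V_n+hk_n|\sigma_n|\le V_{n+1}+Ch(V_n+V_{n+1}).$$

In case (ii), the values $y_n$ are $\gamma h$-separated. The monotonicity of $\chi$ on $[Y,\infty)$ gives
$$\sum hk_n\le\sum h\big(\chi(y_n)+\chi(-y_n)\big)\le\frac2\gamma+\frac{2h}{\theta s}.$$
Here $V_n=1+\|p_n\|$ satisfies $V_n\le V_{n+1}+Ch(1+k_n)V_n$. The same inequality holds with $k_n=0$ if $E$ is a vertex.

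In each case, the discrete Gronwall inequality propagates a bound on $p_n$ backward through $I$. Finitely many such intervals cover $[0,T]$, and $p_{N+1}=0$, so $p_n$ is bounded. The displayed estimates then bound $\sum hk_n|\sigma_n|$, and (14) bounds the variation. ∎

In particular, $\mu_n$ is bounded at non-stiff steps.

Let $m_n$ be the mean of $\chi$ between $y_n$ and $y_{n+1}$, with $m_n=0$ if they coincide. Put $\ell_n=\psi(y_n)$, so that

$$
\ell_{n+1}-\ell_n=-hm_nw_n. \tag{16}
$$

**Lemma 3.** *For each $\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $J$ be a set of consecutive indices with $t_n\in I$, $\sigma_n\le-\epsilon$ and $|y_n|\le\epsilon'$. The set $J$ may vary along the sequence. Then:*

1. *On $J$, $\lambda_n=v+\ell_ne+O(s)$ and $k_n\le\chi(y_n)$, with equality unless $y_n=Y$.*
2. *$\sum h(k_n+m_n)\le C/\epsilon$.*
3. *$\sum h|w_n|\,|k_n-m_n|\to0$.*

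*The sums run over $n$ with $n,n+1\in J$.*

*Proof.* 1) Lemma 1 covers the stiff steps. At any other step, $e^\top(S_n+\mu_n\xi_n)\le-\epsilon+C(\epsilon'+c)<0$ if $\epsilon'$ is small. By (6b), $v$ has zero weight in every representation of $\lambda_n$ by vertices, since otherwise its weight could be moved to $v+e$. Thus $\lambda_n'=v+e$. Testing (1) with $\omega=v$ gives
$$s\ge y_n-\hat c/2+(\gamma-Cc)\pi_n\ge y_n-\hat c/2.$$
So $y_n\le Y$ and $\ell_n=1$. The statement follows from (12) and $k_n=0$.

2) Lemma 2 gives $\sum_{n\in J}hk_n\le C/\epsilon$. If $m_n>0$, then $y'=\max\{y_n,y_{n+1}\}>Y$. By (13), the function $1/\psi\ge1$ is Lipschitz with constant $1/(\theta s)$. Since $|y_{n+1}-y_n|=o(s)$, we get $\psi\le2\psi(y')$ between these two points. Using (13) again,
$$m_n\le4\chi(y')/\theta\le4(k_n+k_{n+1})/\theta.$$

3) By part 2 and (16), $\ell_n$ has uniformly bounded variation on $J$. So do $x_n$ and $u_n=\hat u(x_n,p_n)$. Therefore
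$$w_n=g_n^\top f(x_{n+1},u_{n+1},v+\ell_{n+1}e)+o(1)$$
is within $o(1)$ of a sequence whose variation is at most some constant $C_\epsilon$.

Given $\alpha>0$, split the indices into at most $1+2C_\epsilon/\alpha$ consecutive blocks, on each of which $w_n$ oscillates by at most $\alpha$. The blocks with $|w_n|\le\alpha$ throughout contribute at most $C\alpha/\epsilon$ in total.

On any other block, $w_n$ has one strict sign, so $y_n$ is strictly monotone. By part 1, the sum of $|k_n-m_n|$ over that block is at most the total variation of $\chi$, which is $2\chi(Y)\le2/(\theta s)$. The block therefore contributes $O(h/s)=o(1)$. Pass to the limit along the sequence, and then let $\alpha\to0$. ∎

We can now prove the theorem.

**Feasibility, (E1) and (E2).** By Lemma 2 and Helly's theorem, along a subsequence the interpolants of $p_n$ and $u_n$ converge pointwise and boundedly, and those of $\lambda_n$ converge weakly. We may also assume that
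$$\sum h\mu_n(\lambda_n-\omega_n)\delta_{t_n}\rightharpoonup^*\nu,\qquad\sum\|p_{n+1}-p_n\|\delta_{t_n}\rightharpoonup^*\vartheta,$$
where $\delta_t$ is the Dirac measure.

Since $f$, $H$ and $\nabla_xH$ are affine in $\lambda$, the state equation and the summed form of (6a) pass to the limit, and $H_n$ converges weakly to $H(t):=H(x,u,\lambda,p)(t)$. The inequalities $F(x_n)^\top(\lambda_n-z)\le s+cD^2/2$, one for each vertex $z$, give $\lambda(t)\in E(t)$ almost everywhere.

By (12) and Lemma 1, $\nu$ vanishes on $I$ if $E$ is a vertex, and is parallel to $e$ on $I$ if $E$ is an edge. As $\bar t$ is arbitrary, (E1) holds after changing $p$ on a null set. Condition (E2) follows from (6c).

On an edge interval $I$, write $\lambda=v+\ell e$. Let $y,g,\sigma,\beta$ denote the functions of time that correspond to $y_n,g_n,\sigma_n,\beta_n$.

**Condition (E3).** Suppose that $E(\bar t)$ is an edge, so $y(\bar t)=0$. Suppose also that $\bar t\in(0,T)$ is not an atom of $\vartheta$ and that $\sigma(\bar t)\ne0$. Orient the edge so that $\sigma(\bar t)<0$.

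The discrete adjoints have small oscillation near $\bar t$, so Lemma 3 applies on a fixed neighborhood of $\bar t$. There $\ell_n$ has bounded variation and hence converges to $\ell$ in $L^1$. By (13),
$$\sum h\ell_n^2(1-\ell_n)\le s\sum hk_n\to0.$$
Thus $\ell\in\{0,1\}$ almost everywhere near $\bar t$. There are only countably many atoms, and countably many of these neighborhoods cover all such $\bar t$. This proves (E3).

**Condition (E4): absence of jumps.** Let $\bar t\in(0,T)$, with $E(\bar t)$ an edge. Let $W$ be a set of consecutive indices whose times shrink to $\bar t$ along the sequence. We claim that the oscillation of $H_n$ on $W$ tends to zero. On $W$ we have $y_n=o(1)$, and terms of size $O(h)$ sum to $o(1)$. Fix $\epsilon>0$.

First consider consecutive indices in $W$ with $|\sigma_n|\ge\epsilon$. The increments of $\sigma_n$ are $O(h/s)$, so its sign is constant on these indices, say negative. Put $\mathcal H_n=\mathcal H(x_n,v+\ell_ne,p_n)$. By Lemma 3, $H_n=\mathcal H_n+O(s)$. All arguments of $\mathcal H_n$ have increments $o(1)$, so (14) and (16) give

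$$
\begin{aligned}
\mathcal H_{n+1}-\mathcal H_n&=(\sigma_n+o(1))(\ell_{n+1}-\ell_n)+(f_{n+1}+o(1))^\top(p_{n+1}-p_n)+O(h)\\
&=h\sigma_nw_n(k_n-m_n)+o(1)\,h(k_n+m_n)+O(h).
\end{aligned}
$$

By Lemma 3, the absolute values of these increments sum to $o(1)$.

Next, let $n'$ be the last index in $W$ with $|\sigma_{n'}|<\epsilon$, if there is one. Applying (15) backward from $n'$ gives

$$
\max_{n\in W,\ n\le n'+1}|\sigma_n|+\sum_{n\in W,\ n\le n'}hk_n|\sigma_n|\le C\epsilon+o(1).
$$

In case (i), this follows by summing $|\sigma_n|+\gamma hk_n|\sigma_n|\le|\sigma_{n+1}|+Ch$. In case (ii), it follows from Gronwall's inequality and $\sum hk_n\le C$.

By (14), $p_n$ oscillates by at most $C\epsilon+o(1)$ up to index $n'+1$. The same then holds for
$$H_n=\mathcal H(x(\bar t),v,p_n)+O(|\sigma_n|)+o(1).$$
The indices from $n'+1$ onward have $|\sigma_n|\ge\epsilon$ and were treated above. Since $C$ is independent of $\epsilon$, the claim follows.

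The windows may shrink arbitrarily slowly, and $H_n\rightharpoonup H$. Therefore the essential oscillation of $H$ on $(\bar t-r,\bar t+r)$ tends to zero as $r\to0$.

**Condition (E4): absence of drift.** Near a time at which $E(t)$ is a vertex, $\lambda$ is constant and $\nu=0$. There $(x,p)$ solves an autonomous Hamiltonian system, and $H$ is constant.

On an edge interval, we first show that $\ell$ has a representative of bounded variation. In case (ii), $y$ is strictly monotone and $\ell$ is a step function.

In case (i), $\dot y=\beta(\ell-\ell^0)$, where $\ell^0=-g^\top f(x,u,v)/\beta$ has bounded variation. On $\{y=0\}$ we have $\dot y=0$ almost everywhere, so we may take $\ell=\ell^0$ there. On each component $Q$ of $\{y\ne0\}$, $\ell$ is constant. For all but at most two components, $y$ vanishes at both ends, so $\ell-\ell^0$ takes both signs on $Q$. This gives $\sup_Q|\ell-\ell^0|\le\operatorname{Var}_Q\ell^0$, and hence
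$$\operatorname{Var}\big((\ell-\ell^0)\mathbf 1_Q\big)\le3\operatorname{Var}_Q\ell^0.$$
Summing over $Q$ shows that $\ell$ has bounded variation.

Let $\tilde\partial$ denote the nonatomic part of the distributional derivative. If $\Phi$ is $C^1$ and $z$ has bounded variation, then $\Phi(z)$ has bounded variation and $\tilde\partial\Phi(z)=\nabla\Phi(z)^\top\tilde\partial z$ [17, Thm. 3.96]. Write $e\tilde\nu$ for the nonatomic part of $\nu$ on $I$. Applying this chain rule to $\mathcal H$ and using (E1), we obtain

$$
\tilde\partial H=\sigma\,\tilde\partial\ell-(g^\top f)\,\tilde\nu .
$$

Nonatomic measures give no mass to countable sets, so it suffices to consider times at which $\sigma$, $\ell$ and $g^\top f$ are continuous. If $\sigma\ne0$ at such a time, then (E3) makes $\ell$ almost everywhere constant nearby. So the first term vanishes.

The measure $\tilde\nu$ is carried by $\{y=0\}$. At the times considered, $\dot y$ exists and equals $g^\top f$. It vanishes at every non-isolated zero of $y$, and the isolated zeros are countable. So the second term vanishes too.

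Thus $H$ has bounded variation, no jumps in $(0,T)$ and no nonatomic derivative. It is constant almost everywhere. ∎

### C. Proof of Theorem 3

For $x\in[-1,7]$, put $\bar\ell(x)=\max\{\ell(\lambda):\lambda\in\Lambda_s(F(x))\}$. By the facts in Section II-A, these sets are nonempty and uniformly bounded for bounded $s$, and $\bar\ell$ is upper semicontinuous. By compactness,

$$
\bar\ell(x)\to\mathbf 1_{\{x<0\}}\quad\text{as }s\to0,\text{ locally uniformly for }x\ne0. \tag{17}
$$

In setting (a), this uses the fact that replacing $c$ by its upper bound only enlarges $\Lambda_s$.

**Reduction to the edge.** Consider the primal gap. For large $M$, we have $\ell(z)\le0$ at all vertices $z\notin E$. For $\lambda\in K$, both $\xi^c$ and $\nabla_\lambda\varphi^c$ equal $M\bar\eta+O(1)$, so they lie in $\mathcal C_E$.

It follows that $\omega^c\in E$. Also, moving the weights of the vertices outside $E$ to $v$ does not increase $\varphi^c$ and does not decrease $\ell$. Hence

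$$
\bar\ell(x)=\max\{\ell:\phi(\ell,x)\le s\},
$$

where $\phi$ is the gap function of $[0,1]$ with kernel $\tilde d(\ell)=d(v+\ell e)$, and $\ell$ ranges over $[0,1]$. In setting (c), the same formula holds by definition, with $\ell\in\mathbb R$.

**Lemma 4.** *In (a) with $s<\hat c/2$, and in (b) and (c) for small $s$, there are $y_*>0$ and $\ell_*$ such that*

$$
\bar\ell(y_*)>\ell_*\ge\bar\ell(x)\quad\text{for all }x>y_*, \tag{18}
$$

*and $y_*\to0$ as $s\to0$. In (a), $y_*=\sqrt{2\hat cs}$ and $\bar\ell=1$ on $[-1,y_*]$.*

Here $\hat c=c\|e\|^2$. In (a) we may assume $y_*<\frac12$, since otherwise the counting statement is trivial.

*Proof.* In (a), $\phi(1,x)=0$ for $x\le0$, and $\phi\le x^2/(2\hat c)$ by (3). This gives $\bar\ell=1$ on $[-1,y_*]$. Put $\ell_*=\sqrt{2s/\hat c}<1$. If $\ell\ge\ell_*$ and $x>y_*$, testing (1) with $\omega=\ell-\ell_*$ gives $\phi\ge x\ell_*-s>s$.

In (b) and (c), $\omega^c$ is the projection of $(\tilde d')^{-1}(\tilde d'(\ell)-x/c)$ onto $[0,1]$. The derivative $\partial_x\phi$ equals $\ell-\omega^c$ or $\omega^b-\omega^a$, so it is nonnegative for $x\ge0$. For $\ell\in(0,1)$, we have $\phi(\ell,0)=0$ and

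$$
\partial_x\phi(\ell,x)=\frac{x}{\bar c\,\tilde d''(\ell)}+o(x)\qquad(x\downarrow0).
$$

If $\tilde d''$ is constant on $[0,1]$, the remainder is zero for small $x$, and we fix any $0<\ell_*<\ell^*<1$. Otherwise, we orient the edge and fix $0<\ell_*<\ell^*<1$ so that $\tilde d''(\ell_*)<\tilde d''(\ell^*)$. In both cases, $\phi(\ell^*,x)\le\phi(\ell_*,x)$ for small $x\ge0$.

For small $s$, let $y_1>0$ solve $\phi(\ell_*,y_1)=s$. Then $\bar\ell(y_1)\ge\ell^*$, and $\phi(\ell_*,x)>s$ for all $x>y_1$. Let $y_*\ge y_1$ be the largest $x$ with $\bar\ell(x)\ge\ell_*$. By (17), $y_*\to0$. If $y_*=y_1$, then $\bar\ell(y_*)\ge\ell^*$. If $y_*>y_1$, then $\ell_*$ is infeasible at $y_*$. Either way, (18) holds. ∎

In the remaining case $s=\hat c/2$ of (a), put $y_*=\hat c=\sqrt{2\hat cs}$. Then $\bar\ell=1$ on $[-1,y_*]$, and $\bar\ell(x)=(x-\sqrt{x^2-\hat c^2})/\hat c$ for $x>y_*$.

**Construction of local minimizers.** Eliminating $\lambda$ from (5) leaves the lower semicontinuous cost

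$$
\mathcal J(u)=\sum_nh\Big(\tfrac12(u_n-1)^2-\tfrac38\bar\ell(x_n)\Big).
$$

A local minimizer of $\mathcal J$, together with $\lambda_n=v+\bar\ell(x_n)e$, is a local minimizer of (5).

For $0<t_j\le3$, let $u^j$ minimize $\mathcal J$ under the additional constraint $x_j\le y_*$. The constant control $\frac13$ satisfies this constraint, so $u^j$ exists. We claim that $u^j$ remains a local minimizer when the constraint is removed. This is clear if $x_j<y_*$. Suppose $x_j=y_*$, and consider a nearby control with $x_j=y_*+\epsilon$, where $\epsilon>0$.

If (18) holds, the term $-\frac38h\bar\ell(x_j)$ rises by at least the fixed amount $\frac38h(\bar\ell(y_*)-\ell_*)$. The other terms are lower semicontinuous, so the nearby control costs more than $u^j$.

If $s=\hat c/2$ in (a), mix the nearby control with the constant $\frac13$, using a weight at most $\epsilon/y_*$, to restore $x_j=y_*$. This lowers $-\frac38h\bar\ell(x_j)$ by at least a constant times $\sqrt\epsilon$. The other terms change by $O(\epsilon)$, because the other states are separated from $y_*$. The mixed control costs at least $\mathcal J(u^j)$, so again the nearby control costs more. The claim is proved.

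**Their limits.** Fix $\tau\in[2,3)$, and let $t_j$ be the last grid point not exceeding $\tau$. The trajectory $\bar x_{t_j}$ is a competitor, so $\limsup\mathcal J(u^j)\le\Psi(\tau,1)$.

The states of $u^j$ are uniformly Lipschitz, and every uniform cluster point $x$ satisfies $x(\tau)\le0$. Thus $x$ crosses zero at some $\tau'\ge\tau$. By (17) and weak lower semicontinuity, its cost in (8) is at most $\Psi(\tau,1)$. Since $\Psi(\cdot,1)$ is strictly increasing on $[2,3]$, it follows that $\tau'=\tau$ and $x=\bar x_\tau$.

**The KKT property in (a).** An active gap constraint has $x_n>0$, hence $t_n>\frac12$, and its derivative in $x_n$ is positive. Keep $\lambda$ fixed and move the control toward the constant $\frac13$. Then $x_n$ moves at rate $-1+t_n/3-x_n$. This rate is eventually negative for all $t_n\ge\frac12$, because the states converge to $\bar x_\tau$ and $\tau<3$. So the Mangasarian–Fromovitz condition holds relative to the polyhedral constraints, and the local minimizer satisfies (6).

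**The count in (a).** Let $2+2y_*\le t_j<t_{j+1}\le3$. Along $u^{j+1}$, put $X=1+x_{j+1}\le1+y_*$. Its first $j+1$ steps cost at least $\Psi(t_{j+1},X)$.

Replace these steps by $j$ steps with control $X/t_j\in[\frac13,\frac12]$. The new steps cost $\Psi(t_j,X)$, which is strictly less by (9), since $t_j\ge2X$. Shift the remaining steps one place earlier, and append a step with $u=1$, whose cost is nonpositive. The result satisfies $x_j\le y_*$.

Hence $\mathcal J(u^j)<\mathcal J(u^{j+1})$. The interval $[2+2y_*,3]$ contains at least $\frac N4(1-2y_*)-1$ grid points, which gives the count. ∎
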